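# Monotonicity of Quantized Random Projections by One Reflection

Claude

*Autonomous unpublished manuscript*

## Abstract

Random projections are often stored in a few bits per coordinate, and the two vectors being compared may use different quantizers. Li and Li (2019) proved that, for increasing quantizers symmetric about 0, the expected quantized inner product increases with the true cosine similarity. In this paper, we prove their theorem in a few lines. After flipping the sign of one Gaussian variable, the difference between the expectations at any two similarities becomes the mean of a product of two factors with the same sign. The proof uses no derivative, no density formula and no decomposition of the quantizers. It gives strict monotonicity on the closed interval $[-1,1]$ and does not require symmetry.

## 1 Introduction

Random projections [8] replace high-dimensional vectors by short sketches from which inner products can be estimated. To save more space, each projected value can be reduced to its sign [6, 2] or to a few bits [9]. Li and Li [10] studied the asymmetric setting, in which two sketches are quantized differently. Besides computing biases and variances, they established the property on which similarity search relies: a more similar pair has a larger expected estimate [10, Theorem 7]. That monotonicity theorem is the subject of this paper.

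The theorem also follows from classical Gaussian comparison results, so a new proof should be measured against those as well. We know of the following routes.

- **Reduction to two bits.** The proof in [10] settles the 1-bit case by differentiating a Gaussian integral, and the 2-bit case by differentiating eight rectangle probabilities. It then writes general quantizers as sums of 2-bit ones.

- **Differentiation in the correlation.** One can split both quantizers into threshold functions and apply Plackett's identity [12], which says that the derivative of a quadrant probability in the correlation is the density at the corner. See also Price [13], Slepian [14] and, for a recent use, [4]. This route is short if the identity is quoted, but the identity already contains the theorem for two thresholds. A full proof needs a differential identity for the density, differentiation under the integral, and a limit at the singular correlations $\pm1$. A variant, used for random Fourier features in [11], combines Stein's lemma with an approximation of the quantizers.

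- **Geometry of quadrants.** Chartres [3] and Das Gupta et al. [5] proved Slepian's inequality from rotation invariance. In the plane, such an argument conditions on the radius and compares the overlaps of circular arcs. To reach the strict theorem this way, one must also find radii at which the overlap changes strictly, and then sum over pairs of thresholds.

The geometric route is the closest to ours in its use of symmetry. Our algebraic step is borrowed from the standard proof of Chebyshev's association inequality [7], which expands $(f(X)-f(X'))(g(X)-g(X'))\ge 0$ for an independent copy $X'$. A familiar conditional use of that inequality compares two correlations of the same sign, after averaging out independent noise. Here we use mirror images in place of independent copies, as in two-point symmetrization [1]. Moving mass between the two diagonals of a rectangle is also a classical way to order dependence [15]. We are not aware of an earlier proof of the theorem by the coupling below, and we claim no novelty for the statement itself.

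**Our contributions.**

- In Section 3, we prove the theorem from a single identity. All numbers of bits and all pairs of similarities, including $\pm1$, are handled at once, with no lemma, conditioning, case distinction or limit.

- In Section 4, we show that the same identity gives a sharp lower bound on the increase, and recovers the positive derivative that appears in the proof in [10]. Section 3 does not depend on these additions.

## 2 Preliminaries

**Random projections.** Let $u,v\in\mathbb R^d$ be unit vectors with $\rho=\langle u,v\rangle$. Projecting both on one standard Gaussian vector produces

$$\begin{pmatrix}x\\y\end{pmatrix}\sim N\left(\begin{pmatrix}0\\0\end{pmatrix},\begin{pmatrix}1&\rho\\\rho&1\end{pmatrix}\right).\tag{1}$$

In particular, if $A,B$ are independent $N(0,1)$ variables, then $A\cos a+B\sin a$ and $A\cos c+B\sin c$ have the law (1) with $\rho=\cos a\cos c+\sin a\sin c=\cos(c-a)$.

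**Quantization.** A $b$-bit quantizer $Q_b$, $b\ge1$, has $M=2^b$ levels $\mu_1,\dots,\mu_M$ and borders $-\infty=t_0<\dots<t_M=\infty$. It takes the value $\mu_i$ when $t_{i-1}<x\le t_i$. Following [10], we call it *increasing* if $\mu_1<\dots<\mu_M$. It is *symmetric about 0* if $Q_b(-x)=-Q_b(x)$ away from the borders.

**Estimates using quantized projections.** Given $k$ independent pairs $(x_i,y_i)$ with the law (1), the estimator in question and its mean are

$$\hat\rho_{b_1,b_2}=\frac1k\sum_{i=1}^kQ_{b_1}(x_i)Q_{b_2}(y_i),\qquad \mathbb E(\hat\rho_{b_1,b_2})=\mathbb E\big(Q_{b_1}(x)Q_{b_2}(y)\big).$$

Theorem 7 of [10] states that this mean is increasing in $\rho$ for all $b_1,b_2\ge1$, whenever both quantizers are increasing and symmetric about 0.

## 3 Monotonicity of Inner Product Estimates

An increasing quantizer is bounded, nondecreasing and nonconstant. Hence the following statement contains [10, Theorem 7], on taking $f=Q_{b_1}$ and $g=Q_{b_2}$. It also allows a full-precision query, $g(y)=y$.

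**Theorem 1.** *(Monotonicity) Let $f,g:\mathbb R\to\mathbb R$ be nondecreasing, nonconstant and square integrable under $N(0,1)$. With $(x,y)$ as in (1), the function $F(\rho)=\mathbb E(f(x)g(y))$ is strictly increasing on $[-1,1]$.*

*Proof.* Given $\rho<\rho'$, write $\rho=\cos\theta$ and $\rho'=\cos\theta'$ with $0\le\theta'<\theta\le\pi$. The angles $\alpha=(\theta-\theta')/2$ and $\beta=(\theta+\theta')/2$ lie in $(0,\pi)$, so their sines are positive. Take independent $A,B\sim N(0,1)$ and set

$$x_\pm=A\cos\alpha\pm B\sin\alpha,\qquad y_\pm=A\cos\beta\pm B\sin\beta .$$

The pairs $(x_+,y_+)$ and $(x_-,y_-)$ have the law (1) with correlation $\cos(\beta-\alpha)=\rho'$. The pairs $(x_+,y_-)$ and $(x_-,y_+)$ have it with correlation $\cos(\beta+\alpha)=\rho$. Expanding the product therefore gives

$$\mathbb E\Big[\big(f(x_+)-f(x_-)\big)\big(g(y_+)-g(y_-)\big)\Big]=2F(\rho')-2F(\rho).\tag{2}$$

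Both factors are $\ge0$ when $B\ge0$ and both are $\le0$ when $B\le0$, so the product is never negative.

For strictness, choose $T>0$ with $f(-T)<f(T)$ and $g(-T)<g(T)$. With positive probability, $|A|\le1$ and $B\min(\sin\alpha,\sin\beta)\ge T+1$. Then $x_+,y_+\ge T$ and $x_-,y_-\le-T$, so the product is positive. Hence $F(\rho')>F(\rho)$. $\square$

**Remark.** *The four variables are the projections of the unit vectors at angles $\pm\alpha$ and $\pm\beta$. The chord joining the first two is parallel to the chord joining the last two. Thus every projection orders the two pairs in the same way, and nondecreasing functions cannot reverse that order.*

## 4 Rate of Increase

For ranking neighbors, it is also useful to know how far apart two expected estimates are. Identity (2) answers this directly. In this section, $F(\rho)=\mathbb E(Q_{b_1}(x)Q_{b_2}(y))$, and the proofs are given in the supplement.

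**Corollary 1.** *(Symmetric quantizers) Let $Q_{b_1},Q_{b_2}$ be increasing and symmetric about 0, with smallest positive levels $\mu$ and $\nu$. For $-1\le\rho<\rho'\le1$,*

$$F(\rho')-F(\rho)\ge\frac{2\mu\nu}{\pi}\,(\arccos\rho-\arccos\rho'),$$

*with equality when $b_1=b_2=1$.*

**Corollary 2.** *(Positive derivative) Let $Q_{b_1},Q_{b_2}$ be increasing, with jumps $p_i>0$ at the points $s_i$ and $q_j>0$ at the points $t_j$, respectively. Let $\phi$ be the standard normal density. For $-1<r<1$,*

$$F'(r)=\sum_{i,j}\frac{p_iq_j}{\sqrt{1-r^2}}\;\phi(s_i)\,\phi\!\left(\frac{t_j-rs_i}{\sqrt{1-r^2}}\right)>0.$$

**Remark.** *The equality case of Corollary 1 is the familiar angle formula for sign projections [6, 2]. Corollary 2 is the formula of Plackett and Price [12, 13], obtained here as a limit of (2).*

## 5 Conclusion

In this paper, we prove the monotonicity theorem of [10] by comparing two similarities on one probability space. A reflection produces two pairs at each similarity, and the difference of the expectations factors into two increments with a common sign. The argument is the same for every pair of increasing quantizers, whatever their borders, levels and numbers of bits.

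# Supplemental Materials

## A Proofs of Section 4: Rate of Increase

We keep the notation from the proof of Theorem 1.

### A.1 Proof of Corollary 1

*Proof.* Let $E$ be the event $|A|\cos\alpha<|B|\sin\alpha$, that is, the event that $x_+$ and $x_-$ have opposite signs. It is a double cone of total angle $4\alpha$ in the $(A,B)$ plane, so $Pr(E)=2\alpha/\pi$.

Since $\alpha\le\beta\le\pi-\alpha$, we have $|\cos\beta|\le\cos\alpha$ and $\sin\beta\ge\sin\alpha$. Thus $y_+$ and $y_-$ also have opposite signs on $E$, and the product in (2) is at least $4\mu\nu$ there. It is nonnegative elsewhere, so

$$F(\rho')-F(\rho)\ge2\mu\nu\,Pr(E)=\frac{2\mu\nu}{\pi}(\theta-\theta').$$

For 1-bit quantizers, the product equals $4\mu\nu$ on $E$ and vanishes almost surely outside $E$, which gives equality. $\square$

### A.2 Proof of Corollary 2

*Proof.* Each quantizer is a constant plus a weighted sum of threshold functions, and constants do not affect (2). By bilinearity it suffices to treat $f=\mathbb 1\{\cdot>s\}$ and $g=\mathbb 1\{\cdot>t\}$. The left side of (2) is then

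$$P=Pr\big(|s-A\cos\alpha|<|B|\sin\alpha,\ \ |t-A\cos\beta|<|B|\sin\beta\big).$$

Let $\rho<\rho'$ both tend to $r$, where either may equal $r$. Then $\alpha\to0$ and $\cos\beta\to r$. Integrating over $A$ first, with the substitution $a_w=(s+w|B|\sin\alpha)/\cos\alpha$, gives

$$\frac{P}{\tan\alpha}=\mathbb E\left[|B|\int_{-1}^1\phi(a_w)\,\mathbb 1\{|t-a_w\cos\beta|<|B|\sin\beta\}\,dw\right].$$

Put $c=|t-rs|/\sqrt{1-r^2}$. Since $a_w\to s$, $\phi\le1$ and $Pr(|B|=c)=0$, dominated convergence yields

$$\frac{P}{\tan\alpha}\longrightarrow2\phi(s)\,\mathbb E\big(|B|\,\mathbb 1\{|B|>c\}\big)=4\phi(s)\phi(c).$$

Finally, $\rho'-\rho=2\sin\alpha\sin\beta$, so by (2),

$$\frac{F(\rho')-F(\rho)}{\rho'-\rho}=\frac{P}{4\sin\alpha\sin\beta}\longrightarrow\frac{\phi(s)\phi(c)}{\sqrt{1-r^2}}.\qquad\square$$
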